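# Reverse Engineering Order-Independent Linear Accumulators into Counts and Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursion is often used in answer set programming to pass through a finite collection of items while updating a few integer registers. The completion of such a program only restates the recursion. We prove that if the update is deterministic and piecewise linear, and the output does not depend on the order of the items, then the output is determined by a bounded number of exceptional items, together with the counts and sums of the other items in a bounded number of linearly defined classes. The bounds and the classes can be computed from the rules. This gives a specification in which *count* and *sum* supply the arguments of a formula of pure arithmetic. If, in addition, partial results can be merged by a piecewise linear function, then the recursion can be eliminated: a tight program with a stable model of polynomial size computes the same output. This applies to every aggregate given by a commutative monoid definable in Presburger arithmetic.

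## 1 Introduction

Harrison, Lifschitz and Raju (2017) proposed to treat completion as a way of recovering a specification from a GRINGO program. Their specification language has integer variables and aggregates, and they proved that completion is exact for tight programs. They left open how to handle programs with simple recursive definitions.

Such definitions call for more than an exact translation. Suppose that $\mathit{pos}(I,Y)$ says that the $I$-th item has value $Y$. Take a numeral $p\ge0$ and the rules

$$
\begin{array}{l}
\mathit{acc}(0,0,-p),\\
\mathit{acc}(I+1,\ \max(S_1,S_2+Y),\ \max(S_2,S_1+Y))\leftarrow \mathit{acc}(I,S_1,S_2)\land \mathit{pos}(I+1,Y).
\end{array}\tag{1}
$$

Their completion is a recurrence. What a reader wants to know is that the first register ends with the sum of the positive values, reduced by $\min(p,|c|)$ when the number of positive values is odd, where $c$ is a value closest to zero. This description mentions one exceptional item, one count and one sum. The order of the items and the predicate $\mathit{acc}$ are gone.

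We show that a description of this kind exists for *every* deterministic, piecewise linear accumulator whose output does not depend on the order of the items. The registers themselves may depend on the order, they may grow exponentially, and they may simulate a counter machine. Still, all that the output retains of the input is a bounded number of items, counts and sums. The 2017 language allows arbitrary aggregates and offers *count* and *sum* as examples. For aggregates that can be programmed in this way, these two examples are enough.

Completion has since been extended to locally tight programs (Fandinno, Lifschitz and Temple 2024), and ordered completion applies to other recursive programs (Asuncion et al. 2015; Heuer 2025). These translations keep the recursive predicate. One could also number the items and describe the whole run by Gödel coding, but that works for any computation and so tells us nothing about this one. Our theorem restricts what the output can depend on, and it fails when the update may multiply a register by a value.

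The closest results known to us come from other areas. Ganguly (2008) and Li, Nguyen and Woodruff (2014) reduce streaming algorithms that support deletions to sketches that are linear in the vector of frequencies. Deletions supply a group structure, which accumulators lack, and the coefficients of those sketches need not be definable. Feldman et al. (2010) turn order-independent streaming algorithms into distributed ones, without describing the functions computed. Onshuus and Vicaría (2020) describe groups definable in Presburger arithmetic. Aggregates given by commutative monoids are studied by Cohen, Nutt and Sagiv (2002), and the problem of deciding order independence by Chen et al. (2015). We are not aware of an earlier structure theorem for piecewise linear accumulators, even for those given by monoids.

Section 2 defines accumulators, and Section 3 states the main theorem. Sections 4 and 5 use it to obtain specifications and tight programs. Section 6 returns to program (1), and Section 7 examines the assumptions. Results quoted from the literature are collected in Appendix A, and the proofs are in Appendix B.

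## 2 Accumulators

We use the programs and formulas of Harrison et al. (2017), with the operations $+$, $-$, $\times$ and integer division, and with the aggregates *count* and *sum*. On a finite set of tuples, *count* gives the number of tuples and *sum* adds up their first members. Numerals are identified with integers.

A term is *linear* if it is built from numerals and variables by addition, subtraction, multiplication by numerals and division by nonzero numerals. A *linear condition* is a propositional combination of comparisons between linear terms. Congruences with a fixed modulus are linear conditions. A function on tuples of integers is *piecewise linear* if it is given by linear terms in finitely many cases, distinguished by linear conditions. These are exactly the functions definable in Presburger arithmetic.

Let $\mathbf S$ be a tuple of $d\ge1$ variables, and let $\mathbf Y$, $\mathbf Y'$ be tuples of $e\ge1$ variables. An *accumulator* consists of the rules

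$$
\begin{array}{l}
\mathit{pos}(I,\mathbf Y)\leftarrow \mathit{item}(X,\mathbf Y)\land \mathit{count}\{X':\mathit{item}(X',\mathbf Y')\land X'\le X\}=I,\\
\mathit{acc}(0,\mathbf S)\leftarrow \mathit{start}(\mathbf S),
\end{array}
$$

finitely many *update rules*

$$\mathit{acc}(I+1,\mathbf t)\leftarrow \mathit{acc}(I,\mathbf S)\land \mathit{pos}(I+1,\mathbf Y)\land C,$$

and finitely many *output rules*

$$\mathit{out}(\mathbf t')\leftarrow \mathit{acc}(I,\mathbf S)\land \mathit{count}\{X:\mathit{item}(X,\mathbf Y)\}=I\land C'.$$

Here $C$ and $C'$ are conjunctions of comparisons, and we require that

- the $d$ terms in $\mathbf t$ and the terms in $C$ be linear terms in $\mathbf S,\mathbf Y$;
- for all integer values of $\mathbf S,\mathbf Y$, the condition $C$ of exactly one update rule hold;
- the terms in $\mathbf t'$ and $C'$ be built from numerals and $\mathbf S$ by the four operations (they need not be linear), with the same arity of $\mathit{out}$ in all rules.

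The second rule of (1), for instance, abbreviates four update rules.

An *input* consists of one fact $\mathit{start}(s)$ with $s\in\mathbb Z^d$, and finitely many facts $\mathit{item}(x,y)$ with *values* $y\in\mathbb Z^e$ and pairwise distinct *keys* $x$. Keys are arbitrary precomputed terms.

The update rules define a piecewise linear function from $\mathbb Z^d\times\mathbb Z^e$ to $\mathbb Z^d$. By $\delta(s,w)$ we denote the state obtained from $s$ by applying this function along a sequence $w$ of values. The output rules assign to each state $s$ a finite set $\omega(s)$ of tuples of integers. An accumulator with an input is a stratified program and has a unique stable model. The extent of $\mathit{out}$ in that model, called the *output*, is $\omega(\delta(s,w))$, where $w$ lists the values in the order of their keys.

An accumulator is *order-independent at $s$* if permuting a sequence $w$ never changes $\omega(\delta(s,w))$. In other words, renaming the keys does not affect the output. A sufficient condition is the identity $\delta(s',y_1y_2)=\delta(s',y_2y_1)$ for all $s',y_1,y_2$. It is decidable, being a sentence of Presburger arithmetic. It is not necessary: consider adding each value to the smaller of two registers and returning their total.

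A *bag* is a finite multiset of values. We write $\uplus$ for the union of bags. If the accumulator is order-independent at $s$ then its output is a function $f_s(B)$ of the bag $B$ of values. In that case we call bags $B$, $B'$ *interchangeable*, and write $B\equiv B'$, if

$$f_s(B\uplus E)=f_s(B'\uplus E)\quad\text{for every bag }E.$$

## 3 Summaries

A *scheme* consists of a number $k$ and, for each $t\in\{0,\dots,k\}$, a finite list of mutually exclusive linear conditions

$$D_{t,j}(s,c_1,\dots,c_t,y).$$

To form a *summary* of a bag $B$ at $s$, remove $t\le k$ members $c_1,\dots,c_t$ from $B$, in such a way that each remaining member $y$ satisfies one of the conditions $D_{t,j}$. The removed members are the *pivots*. The summary consists of

- the list of pivots, and
- for each $j$, the number $n_j$ and the sum $\sigma_j$ of the remaining members that satisfy $D_{t,j}$.

Thus a summary is a tuple of integers whose length is bounded independently of $B$. A bag may have several summaries.

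**Theorem 1.** *For any accumulator one can compute a scheme and a number $k'$ such that, for every state $s$,*

*(a) every bag has a summary at $s$;*

*(b) if the accumulator is order-independent at $s$ then any two bags with a common summary at $s$ are interchangeable;*

*(c) if the accumulator is order-independent at $s$ then every bag is interchangeable with a bag of the same size and the same sum that has at most $k'$ distinct members.*

Part (c) limits the inputs that have to be considered when two programs are compared.

**Corollary.** *For any two accumulators with the same $e$, one can compute a number $k'$ with the following property. If they are order-independent at their respective start states, and give the same output on all bags with at most $k'$ distinct members, then they give the same output on all bags.*

## 4 Specifications

Summaries can be described by formulas with aggregates. In this section $X$, $X_i$ and $V$ are general variables, and all other variables are integer variables. Congruences are expressed using quantifiers over integers. Let $\mathit{Rest}$ stand for

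$$\mathit{item}(X,\mathbf Y)\land X\ne X_1\land\dots\land X\ne X_t,$$

and let $F_j$ stand for $\mathit{Rest}\land D_{t,j}(\mathbf S,\mathbf C_1,\dots,\mathbf C_t,\mathbf Y)$. By $\mathit{Summary}_t(\mathbf S,\mathbf C,\mathbf N,\mathbf T)$ we denote the formula

$$
\begin{aligned}
\exists X_1\dots X_t\Big(&\bigwedge_i \mathit{item}(X_i,\mathbf C_i)\ \land\bigwedge_{i<i'}X_i\ne X_{i'}\ \land\ \forall X\mathbf Y\big(\mathit{Rest}\to\bigvee_jF_j\big)\\
&\land\ \bigwedge_j N_j=\mathit{count}\{X\mid\exists\mathbf Y F_j\}\\
&\land\ \bigwedge_{j,i}T_{j,i}=\mathit{sum}\{V,X\mid\exists\mathbf Y(F_j\land V=Y_i)\}\Big).
\end{aligned}
$$

A formula is *arithmetical* if all its variables are integer variables and it contains neither predicate symbols nor aggregates.

**Theorem 2.** *For any accumulator one can compute a scheme and arithmetical formulas $H_0,\dots,H_k$ with the following property. Take an input such that the accumulator is order-independent at its start state, and extend it by a set of atoms $\mathit{out}(r)$ with integer arguments. The resulting interpretation satisfies*

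$$
\forall\mathbf R\Big(\mathit{out}(\mathbf R)\leftrightarrow\bigvee_{t=0}^k\exists\,\mathbf{S\,C\,N\,T}\,\big(\mathit{start}(\mathbf S)\land \mathit{Summary}_t\land H_t(\mathbf S,\mathbf C,\mathbf N,\mathbf T,\mathbf R)\big)\Big)\tag{2}
$$

*iff these tuples $r$ form the output of the accumulator.*

Formula (2) is an explicit definition of $\mathit{out}$. It has no auxiliary predicates and no fixed point operator, and it does not refer to the order of the keys.

The formulas $H_t$ cannot be expected to be simple in general. An accumulator that ignores the values is order-independent, and it can execute one instruction of a counter machine per item. Theorem 2 confines computation of this sort to a function of a fixed number of integers.

## 5 Tight Programs

We say that a function $\oplus$ from pairs of states to states *merges at $s$* if

$$\delta(s,ww')=\delta(s,w)\oplus\delta(s,w')\quad\text{for all sequences }w,w'.$$

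A program is *nonrecursive* if it consists of basic rules and no predicate symbol depends on itself, whether through positive literals, negative literals or aggregates. Such a program is tight. It is *safe* if the variables of each rule can be evaluated one after another using its positive literals and equalities.

**Theorem 3.** *For any accumulator and any piecewise linear function $\oplus$, one can construct a safe nonrecursive program $\Delta$ with the following property. Take an input such that, at its start state, the accumulator is order-independent and $\oplus$ merges. Then the extent of $\mathit{out}$ in the stable model of $\Delta$ with this input is the output of the accumulator. The number of atoms in that model is bounded by a polynomial in the number of items, regardless of their values.*

Program $\Delta$ uses auxiliary predicates, intervals, the four operations, *count* and *sum*. Since it is tight, its completion with any input describes the stable model exactly (Harrison et al. 2017, Theorem 2).

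For instance, take any commutative monoid definable in Presburger arithmetic, with operation $\oplus$, and any definable map $g$ from values to its elements. The accumulator that starts at the unit and replaces $s$ by $s\oplus g(y)$ satisfies the assumptions. So the aggregate $g(y_1)\oplus\dots\oplus g(y_n)$ can be computed without recursion.

## 6 Example

Consider the accumulator with the update from (1), started at $(0,-p)$, whose output is the first register. Add one extra value $-p$ to the bag read so far. By induction, the first register holds the greatest sum of a sub-bag of even size, and the second holds the greatest sum of a sub-bag of odd size. Hence the accumulator is order-independent.

Let $N$ and $T$ be the count and the sum of the positive values. If $N$ is even then the output is $T$. Otherwise one value has to be added to the positive values or removed from them, at the least possible loss. The output is therefore described by

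$$
\begin{aligned}
\mathit{out}(R)\leftrightarrow\exists NT\Big(&N=\mathit{count}\{X\mid\exists Y(\mathit{item}(X,Y)\land Y>0)\}\\
&\land\ T=\mathit{sum}\{V,X\mid \mathit{item}(X,V)\land V>0\}\\
&\land\ \big((N\text{ is even}\land R=T)\ \lor\\
&\qquad(N\text{ is odd}\land\exists C(\mathit{Least}(C)\land R=T-\min(p,|C|)))\big)\Big),
\end{aligned}
$$

where $\mathit{Least}(C)$ stands for

$$\exists X\,\mathit{item}(X,C)\land\forall XY(\mathit{item}(X,Y)\to|C|\le|Y|).$$

This specification was found by hand and has one pivot. The general construction would use many more.

Theorem 3 applies as well, with

$$(a,b)\oplus(a',b')=\big(\max(a+a',b+b'),\ \max(a+b',b+a')\big).$$

Merging makes two copies of $-p$ available. This does no harm: since $p\ge0$, a sub-bag that uses both copies can drop both.

## 7 Necessity of the Assumptions

Fix a scheme and a start state. Bags of at most $n$ integers from $\{1,\dots,n\}$ have polynomially many summaries. If (a) and (b) hold, they therefore give polynomially many outputs. This bound would survive even if summaries could use arbitrary conditions and sums of polynomials in the values.

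*Linearity is needed.* The update $S\times Y$, started at 1, is order-independent. It gives different outputs on all sets of primes up to $n$, and the number of these sets is superpolynomial.

*Determinism is needed.* Allow two unconditional update rules, with the terms $S$ and $S+Y$, and start at 0. The output is the set of all subset sums, which does not depend on the order. A set of integers from the interval $(n/2,n]$ can be recovered from its subset sums, so there are exponentially many outputs.

*Pivots are needed.* Partition the positive integers into finitely many classes. By van der Waerden's theorem, some class contains $y-a$, $y$ and $y+a$ with $a>0$. The bags $\{y,y\}$ and $\{y-a,y+a\}$ have the same counts and sums in all classes, but different maxima.

## 8 Conclusion

For deterministic, piecewise linear accumulators, order independence alone forces a specification in terms of a few items, counts and sums. When partial results have a piecewise linear merge, it also forces the existence of an equivalent tight program.

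Two questions remain. First, our bounds come from Ramsey's theorem and are far too large for practical use. It would be useful to find small schemes, and to know whether the pivots can always be located by a bounded number of minimizations and maximizations.

Second, since the start state is part of the input, the theorems apply to each of several consecutive passes, provided that each pass is order-independent. We do not know what can be said when only the result of the last pass is order-independent.

## Appendix A. Results Used in the Proofs

The *norm* of a vector, or of a tuple of vectors, is the greatest absolute value of its coordinates. Besides the finite Ramsey theorem and the minimax theorem for finite games, we use the following facts.

**Fact 1** (quantifier elimination and cell decomposition; see Cluckers 2003). For any piecewise linear function $F$ there exist a modulus $m\ge1$ and a finite set $\Phi$ of affine forms with integer coefficients such that $F$ agrees with a rational affine function on each *piece*. A piece is a nonempty set of integer points obtained by prescribing the residues of all coordinates modulo $m$ and the signs ($-$, $0$ or $+$) of all forms in $\Phi$. These data can be computed by search, since Presburger arithmetic is decidable.

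**Fact 2** (Gordan's lemma; see Schrijver 1986, Section 16.4). The points of a sublattice of $\mathbb Z^e$ that lie in a rational polyhedral cone form a finitely generated monoid. Generators can be computed.

**Fact 3** (Steinitz lemma; Grinberg and Sevast'yanov 1980). A finite family of vectors in $\mathbb R^e$ with norms at most $\gamma$ and sum 0 can be ordered so that all partial sums have norm at most $e\gamma$.

**Fact 4** (Haussler and Welzl 1987). Let $\mathcal H$ be a family of subsets of a finite probability space, each of measure at least $1/n$. Suppose that no set of $v$ points is *shattered*, that is, has all $2^v$ of its subsets as intersections with members of $\mathcal H$. Then some set meets all members of $\mathcal H$ and has size bounded by a computable function of $v$ and $n$.

**Fact 5** (see Hájek and Pudlák 1993). Every computably enumerable relation on the integers is defined by a formula of arithmetic, which can be found effectively. The relation $x^y=z$ on nonnegative integers is defined by a formula in $+$ and $\times$ with bounded quantifiers (Bennett's theorem).

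## Appendix B. Proofs

The idea is that $d$ registers cannot record $d+1$ independent changes. So a small change in one value can be compensated by changes in a few pivots, and the pivots can pass it on to another value. We first describe regions, called cells, in which this is possible. Then we show that boundedly many cells cover all but boundedly many members of any bag.

Decomposition into conformal summands is due to Graver (1975), and our use of Fact 3 resembles that of Eisenbrand and Weismantel (2020). The combination of duality and nets in Lemma 5 follows Alon and Kleitman (1992). Chernikov and Simon (2015) use a similar argument, starting from indiscernible sequences.

### B.1 Cells

Apply Fact 1 to the function

$$F(s,y_0,\dots,y_d)=\delta(s,y_0\dots y_d),$$

and let $m$ and $\Phi$ be the result. Each form in $\Phi$ can be written as

$$\varphi'(s)+\lambda_0(y_0)+\dots+\lambda_d(y_d),\tag{3}$$

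where the $\lambda_i$ are homogeneous linear forms on $\mathbb Z^e$. Let $\mathcal L$ consist of all these $\lambda_i$ and the $e$ coordinate forms.

A *type* is a pair $(\pi,\mathcal K)$, where $\pi$ is a piece and $\mathcal K\subseteq\mathcal L$. There are finitely many types. The objects defined below depend on a type, except for the numbers $q$, $\gamma$ and $\rho$, which are common to all types.

Choose a basis of the lattice

$$\Lambda_0=\{u\in m\mathbb Z^e:\lambda(u)=0\text{ for all }\lambda\in\mathcal K\}.$$

On $\pi$, the function $F$ is the sum of an affine function of $s$ and $A_0y_0+\dots+A_dy_d$, for some rational matrices $A_i$. For a basis vector $u$, the $d+1$ vectors $A_iu$ lie in $\mathbb Q^d$. Hence there are integers $a_0,\dots,a_d$ and an index $p$, all depending on $u$, such that

$$\sum_{i=0}^d a_iA_iu=0,\qquad a_p\ne0.\tag{4}$$

By scaling we make $a_p$ equal to the same positive integer $q$ for all types and all basis vectors. Let

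$$\Lambda=q\Lambda_0=\{u\in mq\mathbb Z^e:\lambda(u)=0\text{ for all }\lambda\in\mathcal K\}.$$

A *row* is a sequence $x=(x_{-d},\dots,x_d)$ of $2d+1$ values. For $p=0,\dots,d$, its *$p$-th window* is $(x_{-p},\dots,x_{d-p})$. A row *fits* a state $s$ if each of its windows, preceded by $s$, belongs to $\pi$. For a tuple $c=(c_{-d},\dots,c_{-1},c_1,\dots,c_d)$ of $2d$ values, $c[y]$ is the row obtained by inserting $y$ in the middle. Tuples are added entry by entry, and $\langle x\rangle$ is the bag of entries of $x$.

For a basis vector $u$ with coefficients (4), let $\kappa_u$ be the row whose $p$-th window is $(a_0u,\dots,a_du)$ and whose other entries are 0. Its middle entry is $qu$. The vectors $qu$ form a basis of $\Lambda$, so there is a homomorphism $\theta:\Lambda\to\Lambda_0^{2d}$ such that

$$\kappa_u=\theta(qu)[qu].$$

A vector $g$ *conforms* to $v$ if, for every $\lambda\in\mathcal L$, the number $\lambda(g)$ is either 0 or has the sign of $\lambda(v)$. Applying Fact 2 to each pattern of signs gives a finite set $G\subseteq\Lambda\setminus\{0\}$ such that every $v\in\Lambda$ is a sum of members of $G$ that conform to $v$. Repetitions are allowed. We call such a sum a *conformal decomposition*. Let $\gamma\ge1$ bound the norms of the members of $G$ for all types.

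Take $g\in G$ and a vector $\beta\in\Lambda$ of norm at most $e\gamma$. Write $g$ as a sum of vectors $\pm qu$, and add the corresponding rows $\pm\kappa_u$ to $\theta(\beta)[0]$ one at a time. This gives a sequence of rows

$$\theta(\beta)[0],\ \dots,\ \theta(\beta+g)[g]\tag{5}$$

with entries in $\Lambda_0$. Fix one such sequence for each type and each pair $\beta,g$. Let $\rho$ bound the norms of all rows in these finitely many sequences.

The *cell* $P(s,c)$ of the given type is the set of all $y\in c_1+\Lambda$ such that $c[y]+w$ fits $s$ for every row $w$ that has entries in $\Lambda_0$ and norm at most $\rho$. There are finitely many such $w$, so that $y\in P(s,c)$ is a linear condition on $s,c,y$. It can be computed from the update rules.

Every window contains the middle entry once. Each sign condition in the definition of a cell therefore restricts one number $\lambda(y)$ to an interval. The residue conditions do not distinguish between members of $c_1+\Lambda$. Thus every nonempty cell has the form

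$$\{y\in c_1+mq\mathbb Z^e:\ \lambda(y)\in I_\lambda\text{ for all }\lambda\in\mathcal L\},\tag{6}$$

where the $I_\lambda$ are intervals.

**Observation.** *Let $y$ and $y'$ belong to a cell. Adding to $y$ any subfamily of the summands in a conformal decomposition of $y'-y$ gives a member of that cell.*

Indeed, the value of each $\lambda$ at the new point lies between $\lambda(y)$ and $\lambda(y')$.

### B.2 Exchanges within a Cell

In Lemmas 1 and 2 we assume that the accumulator is order-independent at $s$. Then $\equiv$ is an equivalence relation, and it is preserved by adding the same bag to both sides. Moreover, $\delta(s,w)=\delta(s,w')$ implies $\langle w\rangle\equiv\langle w'\rangle$, because any additional values can be read last.

**Lemma 1.** *If the rows $x$ and $x+\kappa_u$ both fit $s$ then $\langle x\rangle\equiv\langle x+\kappa_u\rangle$.*

**Proof.** The $p$-th windows of the two rows, preceded by $s$, belong to $\pi$. By (4), $F$ takes the same value on them. So the bags of these two windows are interchangeable. The other entries of the rows coincide. ∎

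**Lemma 2.** *If $B$ and $B'$ are bags of members of a cell $P(s,c)$, with the same size and the same sum, then $\langle c\rangle\uplus B\equiv\langle c\rangle\uplus B'$.*

**Proof.** Take $y\in P(s,c)$, $g\in G$, and $\beta\in\Lambda$ of norm at most $e\gamma$. Add $c[y]$ to every row of (5). By the definition of a cell, all resulting rows fit $s$. Applying Lemma 1 to each pair of consecutive rows, we get

$$\langle c+\theta(\beta)\rangle\uplus\{y\}\ \equiv\ \langle c+\theta(\beta+g)\rangle\uplus\{y+g\}.\tag{7}$$

List $B$ as $y_1,\dots,y_n$ and $B'$ as $y'_1,\dots,y'_n$. Take a conformal decomposition of each difference $y'_i-y_i$. All their summands together add up to 0. By Fact 3, they can be ordered so that every partial sum has norm at most $e\gamma$.

Start with $\langle c\rangle\uplus B$ and process the summands in this order. Suppose that those processed so far add up to $\beta$, that $c$ has been changed to $c+\theta(\beta)$, and that the next summand $g$ comes from $y'_i-y_i$. By the Observation, the current value of the $i$-th member belongs to $P(s,c)$. So (7) allows us to add $g$ to that member and to change $c+\theta(\beta)$ to $c+\theta(\beta+g)$.

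At the end each $y_i$ has become $y'_i$, and $\beta=0$. The final bag is $\langle c\rangle\uplus B'$. ∎

Let $r$ be the greatest value of $\gamma\,|G|$ over all types.

**Lemma 3.** *For any bag of $n>0$ members of a cell with sum $\sigma$, there is a bag of $n$ members of that cell with sum $\sigma$, all of which are within distance $r$ of the rational point $\sigma/n$.*

**Proof.** Among the bags in the cell that have size $n$ and sum $\sigma$, choose one that minimizes the nonnegative integer $\sum_y\sum_{\lambda\in\mathcal L}\lambda(y)^2$. Take two of its members $y,y'$, and suppose that some $g$ occurs at least twice in a conformal decomposition of $y'-y$. By the Observation, $y+g$ and $y'-g$ belong to the cell. Substituting them for $y$ and $y'$ changes the quantity being minimized by

$$-2\sum_\lambda\lambda(g)\,\lambda(y'-y-g)\ \le\ -2\sum_\lambda\lambda(g)^2.$$

This is negative, since $g\ne0$ and $\mathcal L$ contains the coordinate forms. That contradicts the choice of the bag.

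So every difference of two members is a sum of distinct elements of $G$, and has norm at most $r$. It remains to note that $\sigma/n$ is the mean of the members. ∎

### B.3 Covering a Bag by Cells

**Lemma 4.** *One can compute a number $n_0$ such that, for every $s$, every sequence of $n_0$ values has a subsequence $c[y]$ with $y\in P(s,c)$ for some type.*

**Proof.** Choose $h\ge1$ so that changing $y_0,\dots,y_d$ by vectors of norm at most $\rho$ changes each form (3) by at most $h$. By Ramsey's theorem we can compute $n_0$, independent of $s$, such that every sequence of $n_0$ values has a subsequence of length $(2d+1)(2h+1)$ in which

- all members are congruent modulo $mq$;
- each $\lambda\in\mathcal L$ is either constant or strictly monotone;
- all subsequences of length $d+1$, preceded by $s$, belong to the same piece $\pi$.

Let $\mathcal K$ be the set of forms that are constant on it. Divide it into $2d+1$ consecutive blocks of length $2h+1$, and let $c[y]$ be the row formed by the middle members of the blocks. We will show that $y\in P(s,c)$ for the type $(\pi,\mathcal K)$.

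It is clear that $y\in c_1+\Lambda$ and that $c[y]$ fits $s$. Let $w$ be a row with entries in $\Lambda_0$ and norm at most $\rho$. Adding $w$ does not change residues modulo $m$. To see that it does not change signs, consider a window and a form (3).

*Case 1:* all of $\lambda_0,\dots,\lambda_d$ belong to $\mathcal K$. Then adding $w$ does not change the value of the form.

*Case 2:* some $\lambda_i$ is strictly monotone. Let the corresponding entry of the window run through its block, with the other entries fixed. The form takes $2h+1$ strictly monotone integer values. They all have the same sign, because all these tuples belong to $\pi$. So the middle one has absolute value greater than $h$, and adding $w$ does not change its sign.

Thus $c[y]+w$ fits $s$. ∎

Fix a state $s$ and values $y_1,\dots,y_n$. We say that a set $J\subseteq\{1,\dots,n\}$ *covers* an index $i$ if either $i\in J$, or $y_i$ belongs to a cell $P(s,c)$ such that $c$ is formed from the values at $2d$ distinct indices in $J$, in any order.

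**Lemma 5.** *One can compute a number $k$ such that, for all $s$ and $y_1,\dots,y_n$, some set of at most $k$ indices covers all indices.*

**Proof.** We may assume that $n>0$. Let $\mathcal J$ be the family of all sets of fewer than $n_0$ indices.

Let $\mu$ be any probability distribution on the indices, and draw $n_0$ indices from it independently. At least one draw is covered by the set of the other draws. This is trivial if two draws coincide, and follows from Lemma 4 otherwise. By symmetry, the last draw is covered by the others with probability at least $1/n_0$. Hence some member of $\mathcal J$ covers a set of $\mu$-measure at least $1/n_0$.

By the minimax theorem, there is a distribution on $\mathcal J$ under which each of the sets

$$\mathcal J_i=\{J\in\mathcal J:J\text{ covers }i\}$$

has measure at least $1/n_0$.

To apply Fact 4 to these sets, consider any $J_1,\dots,J_v\in\mathcal J$. Each of them gives rise to at most $b$ cells, where $b$ is $n_0^{2d}$ times the number of types. For each $\lambda$, the intervals $I_\lambda$ in the descriptions (6) of these cells divide $\mathbb Z$ into at most $2vb+1$ parts. If $i$ belongs to none of $J_1,\dots,J_v$, then the residue of $y_i$ modulo $mq$ and the parts containing the numbers $\lambda(y_i)$ determine which of these sets cover $i$. So the sets $\mathcal J_i$ have at most

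$$vn_0+(mq)^e(2vb+1)^{|\mathcal L|}$$

different intersections with $\{J_1,\dots,J_v\}$. We can compute a value of $v$ for which this is less than $2^v$, and then no set of $v$ points is shattered.

By Fact 4, a subfamily of $\mathcal J$ of computably bounded size meets every $\mathcal J_i$. Its union covers all indices. The bound depends on neither $s$ nor $y_1,\dots,y_n$. ∎

### B.4 Proof of Theorem 1

Take $k$ from Lemma 5. For a list of $t\le k$ pivots, let $P_1,\dots,P_\ell$ be the cells $P(s,c)$ for all types and all ways of forming $c$ from $2d$ distinct positions of the list, in a fixed order. Let $D_{t,j}$ say that $y$ belongs to $P_j$ and to none of $P_1,\dots,P_{j-1}$. These linear conditions form a scheme.

Part (a) is Lemma 5.

For (b), write two bags with a common summary as

$$C\uplus B_1\uplus\dots\uplus B_\ell\qquad\text{and}\qquad C\uplus B'_1\uplus\dots\uplus B'_\ell.$$

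Here $C$ is the bag of pivots, and $B_j$, $B'_j$ are bags in $P_j$ with the same size and sum. The tuple that defines $P_j$ forms a sub-bag of $C$. So Lemma 2 allows us to replace $B_j$ by $B'_j$, leaving $C$ unchanged. Do this for each $j$ in turn.

For (c), replace each nonempty $B_j$ in the same way by the bag given by Lemma 3. The result has at most $k+\ell(2r+1)^e$ distinct members, and $\ell$ is bounded. ∎

This proof uses no property of $\omega$ except that it is a function of the state. To obtain the Corollary, run the two accumulators side by side, let $\omega$ return the pair of their outputs, and apply (c). ∎

### B.5 Proof of Theorem 2

Take the scheme from Theorem 1. Consider the following relation between a state $s$, a tuple $\tau$ and a tuple $o$:

> there is a sequence $w$ such that $\tau$ is a summary of $\langle w\rangle$ at $s$ with $t$ pivots, and $o\in\omega(\delta(s,w))$.

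It is computably enumerable. Let $H_t$ define it (Fact 5).

Consider an input with start state $s$ and bag of values $B$. Since keys are distinct, and every aggregated tuple includes a key, $\mathit{Summary}_t$ holds at $s$ exactly for the summaries of $B$ with $t$ pivots.

If $o\in f_s(B)$ then the right-hand side of (2) holds for $o$: by Theorem 1(a), $B$ has a summary, and a listing of $B$ can serve as $w$. Conversely, if the right-hand side holds then $o\in f_s(\langle w\rangle)$ for a bag $\langle w\rangle$ that has a summary in common with $B$. By Theorem 1(b), $o\in f_s(B)$. ∎

### B.6 Proof of Theorem 3

Let $n$ be the number of items. By a *table* we mean a relation, depending on the input, that is computed by a safe nonrecursive program whose stable model has size polynomial in $n$.

The input relations are tables. So is any range of integers whose endpoints are polynomials in $n$: use an interval in the head and *count* in the body. Each of the following operations is expressed by one or two safe rules, and turns tables into a table:

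- product, union, difference and projection;
- selection by a comparison;
- adding a column computed by an arithmetic term;
- adding a column that holds a count or a sum over the matching rows of another table.

Consequently we can select rows by first-order conditions whose quantifiers range over tables, and we can add columns computed by piecewise linear functions. By Fact 5, exponentiation restricted to a polynomial range is a table. So is the function that extracts a digit, in a fixed base, from a number in such a range.

**Lemma 6.** *If $\oplus$ merges at $s$ then, for any table of values $y$, the triples $(y,i,\delta(s,y^i))$ with $0\le i\le n$ form a table. Here $y^i$ is the sequence of $i$ copies of $y$.*

**Proof.** For $i=0$ the state is $s$. For $i>0$ we use repeated doubling, and quantify over the short sequence of cases that arise in it. This device is familiar from circuit complexity (compare Hesse, Allender and Barrington 2002).

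Let $z=\delta(s,y)$. Start with the vector $v_0=(z,z,1,1)$, and allow two operations:

$$(x,z,j,1)\mapsto(x\oplus x,z,2j,1),\qquad(x,z,j,1)\mapsto(x\oplus z,z,j+1,1).$$

Both preserve the equation $x=\delta(s,y^j)$. Every $j$ from 1 to $n$ can be reached in at most $2\log_2n$ operations.

By Fact 1, these operations split into finitely many *moves*. A move $a$ is applicable to a vector $v$ under a linear condition, and it replaces $v$ by $M_av/Q$. Here $M_a$ is an integer matrix, and $Q$ is a positive integer common to all moves.

A sequence of moves $a_1,\dots,a_l$ with $2^l\le n^2$ can be represented by $l$ and by the digits, in a fixed base, of an integer polynomial in $n$. The same is true of a sequence of at most $l+1$ matrix indices.

For $h\le l$, an entry of $M_{a_h}\cdots M_{a_1}$ is a sum, over sequences of indices, of products of $h$ matrix entries. Each such product equals $\prod_\alpha\alpha^{n_\alpha}$, where $\alpha$ ranges over the fixed finite set of entries of the matrices and $n_\alpha$ counts the factors equal to $\alpha$. These numbers and $Q^h$ are bounded in absolute value by a polynomial in $n$. So the entries can be tabulated using *count*, the exponentiation table and *sum*. Signs are determined by the parities of the $n_\alpha$.

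Now tabulate the vectors

$$v_h=M_{a_h}\cdots M_{a_1}v_0/Q^h.$$

Select the sequences of moves such that $a_{h+1}$ is applicable to $v_h$ for every $h<l$. By induction on $h$, all divisions are exact for these sequences, and the $v_h$ are the successive results of the moves. Their last vectors supply the required triples. ∎

Program $\Delta$ proceeds in four steps.

1. Tabulate all lists of at most $k$ distinct items. Keep those that can serve as the pivots of a summary, and add the columns $n_j$ and $\sigma_j$. By Theorem 1(a), some list is kept.

2. For each $j$ with $n_j>0$, compute $\sigma_j/n_j$ by integer division, and consider the boundedly many integer points within distance $r+1$ of the result. Tabulate all assignments of multiplicities from $0,\dots,n$ to these points. Keep those that describe a bag in $P_j$ with size $n_j$ and sum $\sigma_j$. By Lemma 3, some assignment is kept.

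3. By Lemma 2, each remaining row describes, together with its pivots, a bag interchangeable with the input bag. It does so by a bounded list of values $y$ with multiplicities $i$. Look up the states $\delta(s,y^i)$ using Lemma 6, and combine them by a bounded number of applications of $\oplus$. For an empty list, take $s$.

4. Apply the terms and comparisons of the output rules to the resulting states.

There is at least one row, and each row yields the set $f_s(B)$, where $B$ is the input bag. So the extent of $\mathit{out}$ is $f_s(B)$. All relations used are tables, and the construction depends only on the accumulator and on $\oplus$. ∎
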